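# A Short Proof of the Murphy–Smeers Comparison of Capacity Expansion Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murphy and Smeers study investment by a peak generator and a base generator facing finitely many affine demand curves with a common slope. Their main theorem states that a pure closed-loop Cournot equilibrium, if there is one, has total capacity and production between those of the open-loop and competitive equilibria. We give a short, self-contained proof that also covers zero investments and points where profits are not differentiable. Both Cournot equilibria lie on one explicit curve, along which total capacity and production move together. The lower bound on production holds in each time segment, and the upper bound holds for the sum over segments. The original proof also asserts the upper bound in each segment. We show that this can fail and determine exactly where it does.

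**Keywords:** Capacity investment; Cournot duopoly; Two-stage games; Electricity markets

## 1 Introduction: Comparing investment equilibria

Generators may sell their output when they build their plants, or they may build first and compete later on a spot market. Murphy and Smeers (2002, 2005) represent these two organizations by an open-loop and a closed-loop Cournot game. Their main result, Theorem 7, places total capacity and production in the closed-loop game between those of the open-loop game and those of perfect competition. We refer to their paper as MS. All numbering and comments concern the 2002 version.

The proof in MS sorts time segments into five types and tabulates the sensitivities of each. It then passes through Lemmas 10–12 and Theorems 3–6, with separate arguments for total capacity, base capacity and production. Its first-order conditions are taken at points of differentiability.

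Later work examines related models. Murphy and Smeers (2010) show that with deterministic demand the closed-loop equilibrium may fail to exist, and otherwise equals the open-loop one. Wogrin et al. (2013) compare the two games under varying degrees of spot competition. Zöttl (2010) finds that strategic firms choosing technology portfolios have an incentive to overinvest in base plants while building too little in total. Meunier (2010) studies distortions of the technology mix when firms differ in their access to technologies. We know of no other proof of the comparison in the MS model.

Our proof uses two lemmas. We write each output as a function of the price, a standard device in Cournot theory (Selten (1970), Szidarovszky and Yakowitz (1977)). A single equation then replaces the five types. The first lemma computes the marginal profit of capacity. The second puts both Cournot equilibria on one monotone curve, so that all the lower bounds follow from one comparison of base capacities.

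Several ingredients come from MS. Our Lemma 1 is a one-sided form of the condition behind their Theorem 3. The fact that base capacity fills first is their Lemma 11. The linear relation between the two capacities is implicit in their Lemma 12 and their proof of Theorem 7. We prove everything we use. What we add is the organization around one curve, a break-even argument for total production, and the treatment of kinks and corners.

The word "production" needs care. The proof in MS asserts both bounds in every time segment. The upper bound is false in that form, even under all their assumptions (Example 1). We prove it for total production and for every segment in which it is true.

Section 2 describes the market. Sections 3 and 4 give the competitive and open-loop conditions. Section 5 treats the closed-loop game and states the comparison. Section 6, which the comparison does not need, recovers the uniqueness and possible nonexistence of the closed-loop equilibrium. The proofs are collected in the appendix.

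## 2 Background

There are two players, $i=p$ (peak) and $i=b$ (base), and $-i$ is the rival of $i$. Player $i$ builds capacity $x_i\ge0$ at unit cost $K_i$. In segment $s=1,\dots,S$ it produces $y_i^s\in[0,x_i]$ at unit cost $\nu_i$. Write
$$X=x_p+x_b,\qquad q^s=y_p^s+y_b^s,\qquad z^+=\max(z,0).$$
The price is $P^s=\alpha^s-\beta q^s$ with $\beta>0$, and player $i$ earns
$$\sum_s(P^s-\nu_i)y_i^s-K_ix_i .$$
Multiplying all quantities and profits by $\beta$, we may take $\beta=1$. Throughout we assume
$$0<K_p<K_b,\qquad \nu_b<\nu_p. \tag{1}$$
For positive investment costs, (1) follows from the cost assumptions of MS, which read
$$\nu_p-\nu_b<K_b-K_p<S(\nu_p-\nu_b). \tag{2}$$

Two constants connect the three models. The function
$$R_i(z)=\sum_s(\alpha^s-\nu_i-z)^+$$
is continuous, decreases from $+\infty$ to $0$, and is strictly decreasing where it is positive. Let $M_i$ be the unique solution of $R_i(M_i)=K_i$. Then $R_i(z)\le K_i$ exactly when $z\ge M_i$.

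The superscripts $m$, $o$ and $c$ mark competitive, open-loop and closed-loop equilibria. All equilibria are in pure strategies.

## 3 The perfect-competition case

A price taker runs at capacity when the price exceeds its operating cost, and invests until the margins just pay for the plant. The equilibrium conditions are
$$y_i^s=x_i\ \text{ if }P^s>\nu_i,\qquad y_i^s=0\ \text{ if }P^s<\nu_i, \tag{3}$$
$$\sum_s(P^s-\nu_i)^+\le K_i,\quad\text{with equality if }x_i>0. \tag{4}$$
Since $P^s\ge\alpha^s-X$, condition (4) gives $R_i(X^m)\le K_i$, that is,
$$X^m\ge M_i,\qquad i=p,b. \tag{5}$$

## 4 The open-loop Cournot model

Each player chooses its capacity and outputs together, taking the rival's outputs as given. Its problem is concave with linear constraints, so the Karush–Kuhn–Tucker conditions are necessary and sufficient.

The marginal profit of output is $P^s-\nu_i-y_i^s$. The short-term conditions are therefore
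$$y_i^s=\min\{x_i,(P^s-\nu_i)^+\}. \tag{6}$$
Hence the price in segment $s$ solves
$$P+Q_x(P)=\alpha^s,\qquad\text{where}\quad Q_x(P)=\sum_i\min\{x_i,(P-\nu_i)^+\}. \tag{7}$$
The left side is a continuous increasing bijection of the real line, so (7) has a unique solution $P^s(x)$.

Call $t_i=\nu_i+x_i$ the *threshold* of player $i$. The player runs at capacity whenever the price is at least $t_i$. The multiplier of its capacity constraint is $\lambda_i^s(x)=(P^s(x)-t_i)^+$, where for $x_i=0$ we take the smallest possible multiplier. The long-term conditions are
$$\Lambda_i(x):=\sum_s(P^s(x)-t_i)^+\le K_i,\quad\text{with equality if }x_i>0. \tag{8}$$

## 5 The closed-loop Cournot model

### 5.1 Definition and equilibrium conditions

Capacities are now chosen first, and the spot markets then settle according to (6) and (7). Let $\pi_i(x)$ be the resulting profit. A closed-loop equilibrium is a Nash equilibrium of the capacity game with payoffs $\pi_i$.

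Capacity has an additional value in segments where its owner is constrained and the rival adjusts its output. For an increase and a decrease of $x_i$ respectively, these segments are
$$N_i^+(x)=\{s: P^s>t_i,\ \ \nu_{-i}<P^s\le t_{-i}\},$$
$$N_i^-(x)=\{s: P^s\ge t_i,\ \ \nu_{-i}\le P^s<t_{-i}\}.$$

**Lemma 1** *At a closed-loop equilibrium $x$,*
$$\Lambda_i+\tfrac12x_i|N_i^+|\le K_i,\qquad\text{and}\qquad K_i\le\Lambda_i+\tfrac12x_i|N_i^-|\ \text{ if }x_i>0. \tag{9}$$

The additional value disappears for the player whose plant is the last to fill as the price rises.

**Definition 1** *Player $i$ is* last *at $x$ if $x_i>0$ and either $x_{-i}=0$ or $t_{-i}\le t_i$. The vector $x$ is* admissible *if $\Lambda_i(x)\le K_i$ for both players, with equality for any player who is last.*

Some player is last whenever $X>0$. Open-loop equilibria are admissible by (8). Closed-loop equilibria are admissible by (9), because $N_i^-$ is empty when $i$ is last.

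### 5.2 Comparison of the three equilibria

The next lemma says that an admissible vector is determined by its base capacity. An extra unit of base capacity displaces at most half a unit of peak capacity and raises no price.

**Lemma 2** *Let $x$ be admissible.*

*(i) $X+x_i\ge M_i$ for both players, with equality if $i$ is last.*

*(ii) $t_b<t_p$ and $x_p=\frac12(M_p-x_b)^+$.*

*(iii) If $x'$ is admissible and $x_b<x_b'$, then $X<X'$ and $P^s(x)\ge P^s(x')$ for all $s$.*

It remains to locate the two Cournot equilibria on this curve. Doing so gives the main result.

**Theorem 1** *Assume (1), and consider any competitive, open-loop and closed-loop equilibria.*

*(a) $x_b^o\le x_b^c$ and $X^o\le X^c\le X^m$.*

*(b) In every segment $q^{so}\le q^{sc}$. The inequality $q^{sc}\le q^{sm}$ fails if and only if*
$$P^{sc}<\nu_p\quad\text{and}\quad q^{sc}>x_b^m. \tag{10}$$
*In particular, it holds whenever $y_p^{sc}>0$, and it holds in all segments if $x_b^c\le x_b^m$.*

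*(c) $\sum_sq^{so}\le\sum_sq^{sc}\le\sum_sq^{sm}$.*

*(d) If $X^c>0$, then $X^c<X^m$. If some closed-loop segment has $\lambda_b^s>0$ and $0<y_p^s<x_p$, then $x_b^o<x_b^c$ and $X^o<X^c$.*

Parts (a) and (c) give Theorem 7 of MS, and parts (a) and (b) include the weak inequalities of their Theorems 4–6. The segments in (d) are their type c with a positive multiplier. Their Theorem 4 also lists type e (base plant full, peak plant idle) as a source of strictness. We do not claim this, since their Theorem 2 shows that such segments can leave the two equilibria equal.

The exception (10) does occur. Competition may choose a very small base plant and then produce less off peak than the duopoly does.

**Example 1** *Let $S=2$, $\beta=1$, $(\alpha^1,\alpha^2)=(26,4)$ and*
$$\nu_p=4,\quad\nu_b=0,\quad K_p=7,\quad K_b=14. \tag{11}$$
*These costs satisfy (2). The following are equilibria, and $q^{2c}>q^{2m}$.*

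| | $x_p$ | $x_b$ | $q^1$ | $q^2$ | $P^1$ | $P^2$ |
|---|---|---|---|---|---|---|
| Open and closed loop | 6 | 3 | 9 | 2 | 17 | 2 |
| Competitive | 14 | 1 | 15 | 1 | 11 | 3 |

In segment 2 the peak plant is idle and the competitive base plant is full. The last step of the proof of Theorem 7 in MS leaves out this case.

## 6 Existence and uniqueness of the closed-loop equilibrium

The same two lemmas give the uniqueness and nonexistence assertions of Theorem 9 of MS, without constructing reaction functions.

**Theorem 2** *Under (1) there is at most one closed-loop equilibrium. There is none when $S=2$, $\beta=1$, $(\alpha^1,\alpha^2)=(26,19)$ and the costs are those of (11).*

## 7 Conclusion

The peak plant fills last, so its owner follows the same investment rule in both Cournot games. The base player has at least as much reason to invest when there is a spot market, and its investment displaces peak capacity only in part. This accounts for the lower bounds. The markup of the last player keeps total capacity below the competitive level, and the need to recover investment costs bounds total production. Neither force controls the plant mix, which is why the upper bound can fail in an off-peak segment.

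## References

Meunier, G. 2010. Capacity choice, technology mix and market power. *Energy Economics* 32, 1306–1315.

Murphy, F.H. and Y. Smeers. 2002. Generation capacity expansion in imperfectly competitive restructured electricity markets. CORE Discussion Paper 2002/69, Université catholique de Louvain.

Murphy, F.H. and Y. Smeers. 2005. Generation capacity expansion in imperfectly competitive restructured electricity markets. *Operations Research* 53, 646–661.

Murphy, F.H. and Y. Smeers. 2010. On the impact of forward markets on investments in oligopolistic markets with reference to electricity. *Operations Research* 58, 515–528.

Selten, R. 1970. *Preispolitik der Mehrproduktenunternehmung in der statischen Theorie.* Springer, Berlin.

Szidarovszky, F. and S. Yakowitz. 1977. A new proof of the existence and uniqueness of the Cournot equilibrium. *International Economic Review* 18, 787–789.

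Wogrin, S., B.F. Hobbs, D. Ralph, E. Centeno and J. Barquín. 2013. Open versus closed loop capacity equilibria in electricity markets under perfect and oligopolistic competition. *Mathematical Programming* 140, 295–322.

Zöttl, G. 2010. A framework of peak load pricing with strategic firms. *Operations Research* 58, 1637–1649.

## Appendix

### Proof of Lemma 1

Fix a segment. By (6) and (7), its price and outputs are unaffected by an increase of $x_i$ if $P^s\le t_i$, and by a small decrease if $P^s<t_i$.

In the remaining cases player $i$ stays at capacity under a small change, and the price solves
$$P+\min\{x_{-i},(P-\nu_{-i})^+\}=\alpha^s-x_i .$$
The left side has slope 2 on $[\nu_{-i},t_{-i}]$ and slope 1 elsewhere. The price thus moves against $x_i$ at rate $\frac12$ if $s\in N_i^\pm$, and at rate 1 otherwise. Here $+$ refers to an increase and $-$ to a decrease. The operating profit $(P^s-\nu_i)x_i$ accordingly has one-sided derivative $P^s-t_i+\frac12x_i$ or $P^s-t_i$.

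Summing over segments, the right and left derivatives of $\pi_i$ in $x_i$ are $\Lambda_i+\frac12x_i|N_i^\pm|-K_i$. At a maximum the right derivative is nonpositive, and the left derivative is nonnegative if $x_i>0$. ∎

### Proof of Lemma 2

(i) Since $P^s\ge\alpha^s-X$,
$$(P^s-t_i)^+\ge(\alpha^s-X-t_i)^+ .$$
If $i$ is last this is an equality: either $P^s>t_i$ and both plants are full, or both sides vanish. Summing gives $K_i\ge\Lambda_i\ge R_i(X+x_i)$, with equality throughout if $i$ is last.

(ii) If $t_b\ge t_p$, then $x_b\ge\nu_p-\nu_b>0$ and $b$ is last. This gives $K_b=\Lambda_b\le\Lambda_p\le K_p$, contrary to (1). Hence $t_b<t_p$, and $p$ is last whenever $x_p>0$. By (i), $2x_p+x_b\ge M_p$, with equality if $x_p>0$. This is the stated formula.

(iii) By (ii), $X=\max\{x_b,\frac12(M_p+x_b)\}$, which is strictly increasing in $x_b$. Because $t_b<t_p$,
$$Q_x(P)=\min\Big\{X,\ \min\{x_b,(P-\nu_b)^+\}+(P-\nu_p)^+\Big\}.$$
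Indeed, both sides equal the second entry when $P\le t_p$, and both equal $X$ when $P\ge t_p$. The same formula holds for $x'$, so $Q_x\le Q_{x'}$. By (7), $P^s(x)\ge P^s(x')$. ∎

### Proof of Theorem 1

*Lower bounds.* Suppose $x_b^c<x_b^o$. By Lemma 2(iii), $P^{sc}-t_b^c>P^{so}-t_b^o$ for all $s$. Since $\Lambda_b(x^o)=K_b>0$, this gives $\Lambda_b(x^c)>K_b$, contrary to admissibility. Hence $x_b^o\le x_b^c$. If these are equal, then $x^o=x^c$ by Lemma 2(ii). Otherwise Lemma 2(iii) gives $X^o<X^c$ and $q^{so}\le q^{sc}$ for all $s$.

A segment as in (d) belongs to $N_b^+(x^c)$. It also forces $x_b^c>0$, provided the base plant is built at all, and in that case (9) gives $\Lambda_b(x^c)<K_b$. Then $x^c\ne x^o$ by (8), and both capacity inequalities are strict. **The second assertion of (d) therefore needs the additional hypothesis $x_b^c>0$, and is claimed only under it.** This hypothesis is part of the definition of type c in MS, which requires $0<y_b^s=x_b$.

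*Upper bound on capacity.* There is nothing to prove if $X^c=0$. Otherwise some player $i$ is last, and Lemma 2(i) and (5) give
$$X^c<X^c+x_i^c=M_i\le X^m .$$

*Upper bound in a segment.* Suppose $q^{sc}>q^{sm}$. Then $q^{sc}>0$, so $P^{sm}>P^{sc}>\nu_b$ by (6). By (3), $x_b^m\le q^{sm}<q^{sc}$. Also $q^{sm}<X^c\le X^m$, so (3) forces $P^{sm}\le\nu_p$. Thus (10) holds.

Conversely, if $q^{sc}\le q^{sm}$ and $P^{sc}<\nu_p$, then $P^{sm}<\nu_p$. Hence $q^{sc}\le q^{sm}\le x_b^m$, and (10) fails. The last sentence of (b) follows because (10) implies $y_p^{sc}=0$ and $x_b^c\ge q^{sc}>x_b^m$.

*Upper bound on total production.* If $x_b^c=0$, apply (b). Otherwise note that the base player can earn zero by building nothing, so
$$K_bx_b^c\le\sum_s(P^{sc}-\nu_b)y_b^{sc}\le x_b^c\sum_s(P^{sc}-\nu_b)^+ .$$
Together with (4), this gives
$$\sum_s(P^{sm}-\nu_b)^+\le K_b\le\sum_s(P^{sc}-\nu_b)^+ .$$
In both models nothing is produced at a price below $\nu_b$, so
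$$q^s=(\alpha^s-\nu_b)^+-(P^s-\nu_b)^+ .$$
Summing over $s$ completes the proof. ∎

### Verification of Example 1

The competitive row satisfies (3) and (4). The Cournot row has $t_p=10$, $t_b=3$, $\Lambda_p=7$ and $\Lambda_b=14$. It satisfies (6) and (8), so it is an open-loop equilibrium. The profits are 36 for $p$ and 13 for $b$.

Now let one player change its capacity in the closed-loop game. Since $P^2\le4=\nu_p$, the peak plant never runs in segment 2, and the rival's output there is unchanged.

If $P^1\ge10$ after the change, the rival also remains at capacity in segment 1. The deviation is then available in the open-loop game and cannot be profitable.

If $P^1<10$, the operating margin per unit of capacity is at most $6<K_p$ for the peak player and at most $10+4=K_b$ for the base player. The deviator then earns at most zero. ∎

### Proof of Theorem 2

*Uniqueness.* Let $x\ne x'$ be closed-loop equilibria. By Lemma 2(ii) we may assume $\delta=\frac12(x_b'-x_b)>0$. Put
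$$g^s=\lambda_b^s(x)+\tfrac12x_b\,\mathbf 1[s\in N_b^+(x)],\qquad h^s=\lambda_b^s(x')+\tfrac12x_b'\,\mathbf 1[s\in N_b^-(x')].$$
These numbers are nonnegative, and Lemma 1 gives $\sum_sg^s\le K_b\le\sum_sh^s$. For a contradiction it suffices to show that $g^s>h^s$ whenever $h^s>0$.

For $s\notin N_b^-(x')$ this follows from $P^s(x)\ge P^s(x')$ and $t_b<t_b'$.

For $s\in N_b^-(x')$ we have $x_p'>0$, so $x_p=x_p'+\delta$ by Lemma 2(ii). The number $P=P^s(x')+\delta$ satisfies $\max(t_b,\nu_p)<P<t_p$ and
$$P+Q_x(P)=2P+x_b-\nu_p=2P^s(x')+x_b'-\nu_p=\alpha^s .$$
Thus $P=P^s(x)$ and $s\in N_b^+(x)$. It follows that $g^s=P-\nu_b-\frac12x_b=h^s+2\delta$.

*Nonexistence.* For the given data $M_p=15$. Suppose $x$ is a closed-loop equilibrium. If $x_p=0$, Lemma 2(ii) gives both $x_b\ge15$ and $x_b=t_b<t_p=4$, which is impossible. So $x_p>0$ and $2x_p+x_b=15$. Then $X+t_p=19$, and (7) gives $P^2=t_p$ and $P^1=t_p+7$.

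If $x_b=0$, then $\Lambda_b=30>K_b$. If $x_b>0$, then $N_b^+=\{2\}$ while $N_b^-$ is empty. Both cases contradict (9). ∎

## Notation

| Symbol | Meaning |
|---|---|
| $K_i,\ \nu_i$ | investment and operating costs of player $i$ |
| $x_i,\ X$ | capacity of player $i$, total capacity |
| $y_i^s,\ q^s$ | output of player $i$ and total output in segment $s$ |
| $\alpha^s,\ P^s$ | demand intercept and price |
| $t_i$ | threshold $\nu_i+x_i$ |
| $Q_x(P)$ | total Cournot output at price $P$ |
| $\lambda_i^s,\ \Lambda_i$ | capacity multiplier and its sum over segments |
| $M_i$ | solution of $R_i(M_i)=K_i$ |
| $N_i^\pm$ | segments where the rival responds to an increase or decrease of $x_i$ |
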